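\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}

\begin{document}

\title{A Cram\'er--Wold theorem for conditional laws\\ given an extreme linear combination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Consider a random vector $(X,Y)$ in $\R\times\R^d$ and the law of $Y$ given
  that $X+s\cdot Y$ exceeds a high threshold. Statistical methods for this law
  presuppose that it has a limit after normalization. For light tails, this is
  usually verified from a model for the joint distribution. We show that the
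  existence of the limit, its form and the normalizing functions can all be
  deduced from the one-dimensional tails of the linear combinations. If these
  tails agree with a tail in the Gumbel domain, up to scale and to a regularly
  varying factor, then for almost every $s$ the limit exists and is Gaussian.
  The centering is linear, the scale is of square root type, and the covariance
  is given by the Hessian of the scale parameter. Where this Hessian is
  singular, a slowly varying correction restores a non degenerate limit, unless
  the scale parameter is flat to infinite order. For a negative extreme value
  index, the corresponding theorem needs only the univariate domain of
  attraction condition. No density, no smoothness and no uniformity in $s$ are
  assumed. Prediction regions beyond the range of the data are derived, and
  examples delimit the results.
\end{abstract}

\section{Introduction}
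\label{sec:intro}

Let $X$ be a real random variable and $Y$ a random vector in $\R^d$. For
$s\in\R^d$ write $X_s=X+s\cdot Y$. One may think of $X_s$ as the loss of a
portfolio, and ask how the individual losses are distributed when $X_s$ is
larger than anything yet observed. The conditional extreme value (CEV) approach
of \cite{HT04} and \cite{HR07} postulates a positive function $\psi_s$, a vector
valued function $m$ and a matrix valued function $a$ such that, as $x$ increases
to the right endpoint of $X_s$,
\begin{gather} \label{eq:cev}
  \pr\left( \Big( \frac{X_s-x}{\psi_s(x)} \,,\, a(x)^{-1}\{Y-m(x)\} \Big) \in \cdot
    \ \Big|\ X_s>x \right) \Longrightarrow F \; ,
\end{gather}
where the first marginal of $F$ is not a point mass and the second one, $\Psi$,
is not carried by a hyperplane.

Condition~(\ref{eq:cev}) says little about $\Psi$, $m$ and $a$, and more is
needed in order to extrapolate. In their statistical study of the case $d=1$,
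\cite{FS12} assume in turn that~(\ref{eq:cev}) holds, that conditional moments
converge, that $F$ is a product measure, that $m(x)=\rho x$, that
$a(x)=\sigma\sqrt{x\psi_s(x)}$, and that $\Psi$ is known, typically Gaussian.
Each of these is a hypothesis on the joint distribution in a region which
contains few data.

Such hypotheses are supported by a list of models. They hold for spherical and
elliptical vectors \citep{EG81,Be83,Ha06}. Gaussian limits also arise from
densities with smooth and strictly convex level sets \citep{Ba03,BE07,Fr11}, and
Gaussian as well as other limits arise from polar representations with
independent radius and angle \citep{FS10,BS13}. In all these works the structure
of the joint law is given in advance. \cite{NW22} relate the normalizing
functions to the limit set of the sample cloud, but the limit set does not
decide whether~(\ref{eq:cev}) holds.

For heavy tails there is another route, which goes back to a question raised by
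the work of \cite{Ke73}. If the tails of all linear combinations are
asymptotically proportional to one regularly varying function with non integer
index, then the vector is multivariate regularly varying \citep{BDM02,BL09}. For
integer indices this can fail \citep{HL06}. We know of no counterpart of this
Cram\'er--Wold theorem for light tails. There is an evident obstacle. Two
distinct linear combinations of a light tailed vector are typically
asymptotically independent. The tail of $X_{s'}$, for a fixed $s'\ne s$, then
carries no information on the event $\{X_s>x\}$.

Our purpose is to prove that a Cram\'er--Wold theorem holds nevertheless. Here
is a special case. Suppose that, for each $s$ separately,
\begin{gather} \label{eq:weibull}
  \pr(X_s>x) = r_s(x) \exp\{-(x/h(s))^\beta\} \; ,
\end{gather}
where $r_s$ is regularly varying. Nothing is assumed about the way in which
$h(s)>0$ and $r_s$ depend on $s$. Then $h$ is convex and, for almost every $s$,
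the conditional law of $(Y-\rho x)/\sqrt{x\psi_s(x)}$ converges with all its
moments to the centered Gaussian law with covariance $\nabla^2h(s)/h(s)$, where
$\rho=\nabla h(s)/h(s)$. The limit is independent of the excess of $X_s$. Thus,
in almost every direction of positive curvature, all the hypotheses listed above
follow from a univariate one.

The full result goes further in three respects. First, the Weibull tail may be
replaced by any tail in the Gumbel domain. For a negative extreme value index no
common tail is needed at all: it suffices that each $X_s$ belongs to a domain of
attraction. Second, no curvature is needed. The Hessian of a strictly convex
function may vanish almost everywhere, and we show that a non degenerate limit
still exists unless $h$ is flat to infinite order. Third, if $d=1$ and the
rescaled tails are asymptotically proportional, as in Kesten's condition, then
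flatness too can be dealt with. In almost every direction there is then either
asymptotic dependence or a non degenerate limit of the universal form. The
statements concern almost every $s$, and simple examples show that they cannot
hold for every $s$.

The proof magnifies the set of directions around a typical one, in the manner of
the density theorems of \cite{Ma64} and \cite{Pr87}. The neighborhoods to be
magnified may be arbitrarily elongated. We build them from Macbeath regions,
whose covering property is due to \cite{ELR70}; see \cite{CG96} for related
covering arguments. A recursion over thresholds shows that neighboring
directions have equivalent tails. The limit is then identified from its values
on half-spaces, by a moment argument familiar from the theory of the Radon
transform \citep{St82,BL09}. Finally, a comparison of different thresholds shows
that every magnification of $h$ is the cumulant function of an infinitely
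divisible law. It has polynomial growth, so it is quadratic.

Section~\ref{sec:assumptions} states the assumptions and
Section~\ref{sec:main} the main results. Section~\ref{sec:weibull} specializes
them to~(\ref{eq:weibull}) and gives a statistical application.
Section~\ref{sec:examples} illustrates what can go wrong. All proofs are
deferred to Section~\ref{sec:proofs}.

\section{Assumptions and preliminary results}
\label{sec:assumptions}

Throughout, $A$ is an arbitrary subset of $\R^d$, and ``almost every'' refers to
Lebesgue measure. We work under one of the following two assumptions.

\begin{hypo} \label{hypo:gumbel}
  There is a survival function $\bar H$ in the domain of attraction of the
  Gumbel law, with right endpoint $t^*\in(0,\infty]$ and auxiliary function
  $\psi$, with the following property. For each $s\in A$ there are a number
  $h(s)>0$ and a function $k_s$, regularly varying at infinity with some index
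  $\kappa(s)\in\R$, such that
  \begin{gather} \label{eq:tails}
    \pr(X_s>h(s)t) \sim k_s\big(t/\psi(t)\big) \, \bar H(t) \; , \qquad t\uparrow t^* \; .
  \end{gather}
\end{hypo}

\begin{hypo} \label{hypo:bounded}
  For each $s\in A$, the variable $X_s$ has a finite right endpoint $h(s)>0$,
  and $x\mapsto\pr(X_s>h(s)-x)$ is regularly varying at zero with some index
  $\alpha(s)>0$.
\end{hypo}

Centered elliptical vectors with marginals in the Gumbel domain
satisfy~(\ref{eq:tails}) with $k_s=1$. The general form~(\ref{eq:tails}) is the
one found for polar models by \citet[Theorem~3]{FS10}.
Assumption~\ref{hypo:bounded} says that $X_s$ is in the domain of attraction
with index $-1/\alpha(s)$; the positivity of $h$ can be arranged by a
translation of $(X,Y)$. Under this assumption we set $t^*=1$, $\psi(t)=1-t$ and
$\bar H=1$, so that~(\ref{eq:tails}) holds with $\kappa=-\alpha$.

Under Assumption~\ref{hypo:gumbel} we take $\psi$ absolutely continuous with
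$\psi'\to0$, as we may \citep[Proposition~1.4]{Re87}. In both cases, $t$ ranges
over an interval $[t_0,t^*)$ with $t_0>0$, and we write
\begin{gather*}
  v = v(t) = t/\psi(t) \; , \qquad T_s(t) = \pr(X_s>h(s)t) \; .
\end{gather*}
The function $v$ is continuous and tends to infinity at $t^*$
\citep[Lemma~1.2]{Re87}. For each $s\in A$, locally uniformly in $x\in\R$,
\begin{gather} \label{eq:P1}
  \frac{T_s(t+x\psi(t))}{T_s(t)} \to \tau_s(x) =
  \begin{cases}
    \rme^{-x} & \text{under Assumption~\ref{hypo:gumbel},} \\
    (1-x)_+^{\alpha(s)} & \text{under Assumption~\ref{hypo:bounded}.}
  \end{cases}
\end{gather}
Moreover, as $t,t'\to t^*$ with $v(t')/v(t)$ in a compact subset of
$(0,\infty)$,
\begin{gather} \label{eq:P2}
  \frac{T_s(t')/\bar H(t')}{T_s(t)/\bar H(t)} - \left(\frac{v(t')}{v(t)}\right)^{\kappa(s)} \to 0 \; .
\end{gather}

\begin{lem} \label{lem:convex}
  Let $O$ be the interior of the convex hull of $A$. Under either assumption,
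  there is a finite convex function on $O$ which coincides with $h$ on
  $A\cap O$.
\end{lem}

The set $A\setminus O$ is negligible. From now on $h$ denotes any such
extension. By Alexandrov's theorem, $h$ has a second order Taylor expansion at
almost every $s$. At such a point of $A$ we put
\begin{gather*}
  \rho = \frac{\nabla h(s)}{h(s)} \; , \qquad \Sigma = \frac{\nabla^2h(s)}{h(s)} \; , \qquad
  E(z) = \frac{h(s+z)-h(s)-z\cdot\nabla h(s)}{h(s)} \geq 0 \; , \\
  \xi_t = \frac{X_s-h(s)t}{h(s)\psi(t)} \; , \qquad
  \zeta_t = \frac{Y-t\nabla h(s)}{h(s)\psi(t)} \; .
\end{gather*}
The link between joint and marginal tails is the following identity, valid
whenever $s+z\in A\cap O$:
\begin{gather} \label{eq:identity}
  \pr(\xi_t+z\cdot\zeta_t>b) =
  T_{s+z}\Big(t+\psi(t)\,\frac{h(s)}{h(s+z)}\,\{b-vE(z)\}\Big) \; .
\end{gather}

Define $D_s(z)=h(s+z)+h(s-z)-2h(s)$. A vector $z$ is called \emph{flat} at $s$
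if $D_s(\delta z)=o(\delta^p)$ as $\delta\downarrow0$, for every $p$. By
convexity, the flat vectors form a linear subspace of the kernel of $\Sigma$.

It remains to define the limit measures $\mu_r$ on $\R\times\R^r$. Under
Assumption~\ref{hypo:gumbel}, $\mu_r$ is the product of $\rme^{-x}\,\rmd x$ and
the standard Gaussian law. Under Assumption~\ref{hypo:bounded}, and if
$\alpha=\alpha(s)\geq r/2$,
\begin{gather*}
  \int f \, \rmd\mu_r = \int_0^\infty \esp\big[ f(1-w,\sqrt{2wB}\,\Theta) \big] \,
  \alpha w^{\alpha-1} \, \rmd w \; .
\end{gather*}
Here $\Theta$ is uniform on the unit sphere of $\R^r$, and $B$ is an independent
Beta$(r/2,\alpha-r/2)$ variable, equal to $1$ if $\alpha=r/2$. The restrictions
of these measures to $\{x>0\}$ are the Gauss-exponential and parabolic laws of
\cite{BE07}.

\section{Existence of the limiting distribution}
\label{sec:main}

\subsection{The general case}

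\begin{theo} \label{theo:main}
  Let Assumption~\ref{hypo:gumbel} or Assumption~\ref{hypo:bounded} hold. For
  almost every $s\in A$, the following is true. Let $L$ be any $r\times d$
  matrix of rank $r\geq1$ whose row space contains no non zero flat vector.
  \begin{enumerate}[(i)]
  \item There are positive definite $r\times r$ matrices $S(v)$ such that,
    locally uniformly in $u\in\R^r$ and $c>0$, as $v\to\infty$,
    \begin{gather} \label{eq:S}
      vE\big(L^\top\{vS(v)\}^{-1/2}u\big) \to \frac{|u|^2}2 \; , \qquad
      S(v)^{-1/2}S(cv)S(v)^{-1/2} \to I \; .
    \end{gather}
    Moreover $\{vS(v)\}^{-1}\to0$ and $S(v)\to L\Sigma L^\top$.
  \item Under Assumption~\ref{hypo:bounded}, $\alpha(s)\geq r/2$. Under either
    assumption, the vector $\eta_t=\{vS(v)\}^{-1/2}L\zeta_t$ satisfies
    \begin{gather} \label{eq:main}
      \lim_{t\uparrow t^*} \frac{\esp[f(\xi_t,\eta_t)\mathbf 1_{\{\xi_t>x_0\}}]}{\pr(\xi_t>0)}
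      = \int_{\{x>x_0\}} f \, \rmd\mu_r
    \end{gather}
    for all real $x_0$ and all continuous $f$ of at most polynomial growth.
  \end{enumerate}
  On the other hand, if $z$ is flat at $s$, then for all $p,\delta>0$,
  \begin{gather} \label{eq:flat}
    \esp\big[\, |z\cdot\zeta_t|^p \mid \xi_t>0 \,\big] = O(v^\delta) \; .
  \end{gather}
\end{theo}

If there is no non zero flat vector, take $L=I$ and $x_0=0$. The theorem then
says that the CEV condition~(\ref{eq:cev}) holds, with convergence of all
moments, and with
\begin{gather} \label{eq:norming}
  \psi_s(x) = h(s)\psi\Big(\frac x{h(s)}\Big) \; , \quad m(x) = \rho x \; , \quad
  a(x) = \sqrt{x\psi_s(x)} \; S\Big(\frac x{\psi_s(x)}\Big)^{1/2} \; .
\end{gather}
By~(\ref{eq:S}), the matrix $S$ is slowly varying and is asymptotically
determined by $h$. It can be replaced by $\Sigma$ when $\Sigma$ is invertible.
If degenerate limits are allowed, no condition on $h$ remains.

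\begin{coro} \label{coro:sqrt}
  Under Assumption~\ref{hypo:gumbel}, for almost every $s\in A$, the law of
  \begin{gather*}
    \left( \frac{X_s-x}{\psi_s(x)} \,,\, \frac{Y-\rho x}{\sqrt{x\psi_s(x)}} \right)
  \end{gather*}
  given $X_s>x$ converges to the product of the standard exponential law and
  $N(0,\Sigma)$.
\end{coro}

For bounded vectors, the obvious necessary condition turns out to be sufficient.

\begin{coro} \label{coro:bounded}
  Assume that the convex hull of the support of $(X,Y)$ is a convex body whose
  boundary is of class $C^{1,\theta}$ for some $\theta>0$. For almost every $s$
  such that $X_s$ is in a domain of attraction with negative index,
  Condition~(\ref{eq:cev}) holds, and $F$ is the restriction of $\mu_d$ to
  $\{x>0\}$.
\end{coro}

\begin{rem}
  Suppose that $A$ is open, that $\kappa$ is continuous, and that
  (\ref{eq:P1}) and~(\ref{eq:P2}) hold locally uniformly in $s$. Then one can
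  take $G=A\cap O$ in Lemma~\ref{lem:regular} below, and
  Theorem~\ref{theo:main} holds at \emph{every} point where $h$ has a second
  order expansion. This covers the elliptical case, in which $T_s$ does not
  depend on $s$.
\end{rem}

\subsection{Proportional tails}

In flat directions a limit need not exist; see Section~\ref{subsec:flat}. For
bivariate vectors, this gap closes under the exact analogue of Kesten's
condition.

\begin{theo} \label{theo:bivariate}
  Let $d=1$, let $A$ be an open interval, and let Assumption~\ref{hypo:gumbel}
  or Assumption~\ref{hypo:bounded} hold. Assume that for some $s_0\in A$ and
  each $s\in A$,
  \begin{gather} \label{eq:proportional}
    \lim_{t\uparrow t^*} T_s(t)/T_{s_0}(t) = c(s) \in (0,\infty) \; .
  \end{gather}
  Then, for almost every $s\in A$, one of the following holds.
  \begin{enumerate}[(a)]
  \item The function $h$ is affine near $s$. The law of $(\xi_t,\zeta_t)$ given
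    $\xi_t>0$ converges weakly, and for all $s'$ close to $s$,
    $\liminf_{t\uparrow t^*}\pr(X_{s'}>h(s')t\mid X_s>h(s)t)>0$.
  \item There is no non zero flat vector at $s$. Hence~(\ref{eq:cev}) holds with
    the normalization~(\ref{eq:norming}), and $F$ is the restriction of $\mu_1$
    to $\{x>0\}$.
  \end{enumerate}
\end{theo}

In particular, under Assumption~\ref{hypo:gumbel} and~(\ref{eq:proportional}),
if the variables $X_s$ are pairwise asymptotically independent, then a non
degenerate Gaussian limit exists for almost every~$s$.

\section{Case of Weibull-like tails}
\label{sec:weibull}

\subsection{Normalizing functions}

Condition~(\ref{eq:weibull}) is Assumption~\ref{hypo:gumbel} with
$\bar H(t)=\exp(-t^\beta)$. Writing $c=h(s)^{-\beta}$, we obtain
\begin{gather*}
  \psi_s(x) = \frac{x^{1-\beta}}{c\beta} \; , \qquad
  a(x) = \frac{x^{1-\beta/2}}{\sqrt{c\beta}} \, S(c\beta x^\beta)^{1/2} \; .
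\end{gather*}
Let $d=1$. For almost every $s$ with $h''(s)>0$, the pair $(X_s,Y)$ satisfies
Assumptions~1, 2 and~4 of \cite{FS12}, with moments of all orders and $\Psi$
standard Gaussian. It also satisfies their relation
$a(x)=\sigma\sqrt{x\psi_s(x)}$, with $\sigma^2=h''(s)/h(s)$. We obtain no rate
of convergence, so their second order conditions remain separate hypotheses.

For $\beta=1$, Theorem~\ref{theo:main} restricts the scales $x^b$ used by
\cite{HT04}. Outside a negligible set of directions, if some $z\cdot Y$ has a
non degenerate conditional limit on the scale $x^b$ with $b>0$, then $b=1/2$.

\begin{rem}
  If $(X,Y)$ is symmetric, a common exponent $\beta$ need not be assumed.
  Suppose that~(\ref{eq:weibull}) holds for all $s\in\R^d$ with exponents
  $\beta(s)$. By the union bound, the sets $\{s:\beta(s)\geq b\}$ are affine
  subspaces. They are nested, so $\beta$ is constant outside a proper affine
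  subspace.
\end{rem}

\subsection{Semiparametric prediction regions}

Fix $s$ and consider $n$ independent copies of $(X_s,Y)$. Let $k\to\infty$ with
$k/n\to0$, and let $b_n$ be the quantile of order $1-k/n$ of $X_s$. Denote by
$\hat b$ the $(k+1)$-th largest observation of $X_s$. Let $\bar Y$ and $\hat C$
be the empirical mean and covariance matrix of the concomitants of the $k$
largest observations. Let $\hat\beta$ be any consistent estimator of $\beta$,
and $\chi^2_{d,p}$ the quantile of order $p\in(0,1)$ of the chi-square law with
$d$ degrees of freedom. Put $\hat\rho=\bar Y/\hat b$ and
\begin{gather*}
  \hat{\mathcal E}(x) = \big\{ y : (y-\hat\rho x)^\top \hat C^{-1} (y-\hat\rho x)
  \leq (x/\hat b)^{2-\hat\beta} \chi^2_{d,p} \big\} \; .
\end{gather*}

\begin{prop} \label{prop:prediction}
  Assume~(\ref{eq:weibull}) for $s\in A$. For almost every $s\in A$ without non
  zero flat vector, and every sequence $x_n\geq b_n$ with $x_n=O(b_n)$,
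  \begin{gather*}
    \pr\big(Y\in\hat{\mathcal E}(x_n) \mid X_s>x_n\big) \to_P p \; ,
  \end{gather*}
  where the probability refers to a new observation, given the sample.
\end{prop}

If $k\leq n^{1-\delta}$ for some $\delta>0$, this covers conditioning events of
probability $n^{-M}$ for any fixed $M\geq1$.

\section{Illustrations}
\label{sec:examples}

In this section $d=1$, and $\varphi$ is the standard Gaussian density.

\subsection{A bounded factor is not enough}

Let $(X,Y)$ have a density proportional to
$\varphi(x)\varphi(y)(1+\theta\cos y)$, with $0<\theta<1$, and put
$h=h(s)=\sqrt{1+s^2}$. The density of $X_s/h$ is proportional to
$\varphi(t)\{1+\theta\rme^{-1/(2h^2)}\cos(st/h)\}$. So every $X_s$ is in the
Gumbel domain, and for small $\theta$ the ratio of $T_s$ to the Gaussian tail is
uniformly close to~$1$. Let $s\ne0$, and let $t\to\infty$ with $st/h=\phi$
modulo $2\pi$. Given $X_s>ht$, the variable $hY-st$ has a limit whose density is
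proportional to $\varphi(y)\{1+\theta\cos(\phi+y/h)\}$. These densities are
distinct and comparable with $\varphi$, hence of distinct types.
Thus~(\ref{eq:cev}) fails for every $s\neq0$. In contrast with
Corollary~\ref{coro:bounded}, the domain of attraction condition does not
suffice in the Gumbel case.

\subsection{Exceptional directions}

Let $(X,Y)$ have density $y^2\varphi(x)\varphi(y)$. With $h$ as above, $X_s/h$
has density $(1+s^2t^2)\varphi(t)/h^2$. Assumption~\ref{hypo:gumbel} holds with
$A=\R$, and $h$ is smooth with $h''>0$. Yet for $s=0$ the limit $\Psi$ is the
law of $Y$, which is not Gaussian.

\subsection{Flat directions}
\label{subsec:flat}

Let $X$ be standard exponential, and let $Y$ be bounded and independent of $X$.
Then $h=1$ and~(\ref{eq:proportional}) holds. The limit $\Psi$ is an exponential
tilt of the law of $Y$, so it has no prescribed shape in case~(a) of
Theorem~\ref{theo:bivariate}. Now let $Y\in\{0,1\}$, with
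$\pr(Y=1\mid X=x)=\pi(x)=\frac12+\frac14\sin\log\log(x+\rme)$. Then
$\pr(X_s>t)\sim\{1-\pi(t)+\rme^s\pi(t)\}\rme^{-t}$, and the first factor is
slowly varying. Assumption~\ref{hypo:gumbel} holds, but $\pr(Y=1\mid X_s>t)$
oscillates, and~(\ref{eq:cev}) fails for all $s$.

\subsection{The slowly varying correction}

There exist non zero singular measures $\lambda$ on $[-1,1]$ such that
$\lambda(J)/\lambda(J')\to1$ uniformly over adjacent intervals of equal length
tending to zero \citep{Ca67,AAN99}. Let $h$ be positive with $h''=\lambda$. For
a large constant $C$, let $(X,Y)$ be uniform on
\begin{gather*}
  \{(x,y) : x\geq-C \; , \ x+sy\leq h(s) \text{ for all } |s|\leq1\} \; .
\end{gather*}
For $|s|<1$, the masses $\lambda([s,s+\delta])$ and $\lambda([s-\delta,s])$ are
regularly varying at zero with index~$1$. Hence $h(s)E$ and its Legendre
transform $g$ are regularly varying with index $2$ on both sides of zero. For
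small $x$, the probability $\pr(X_s>h(s)-x)$ is proportional to
$\int(x-g(y))_+\,\rmd y$, so Assumption~\ref{hypo:bounded} holds with
$\alpha=3/2$. There is no non zero flat vector, but $\Sigma=0$ almost
everywhere. Here $S(v)\to0$, and the correction in~(\ref{eq:norming}) is needed
in almost every direction.

\section{Proofs}
\label{sec:proofs}

We shall use a standard bound \citep[cf.][]{DR88}, with explicit constants. Work
under Assumption~\ref{hypo:gumbel}. Given $p>0$, choose $\delta>0$ with
$(1+\delta)^p\leq2$. Suppose that $|\psi'|\leq\delta$ on $[t,t^*)$, and that
$t'+\psi(t')<t^*$ and $T_s(t'+\psi(t'))\leq T_s(t')/2$ for all $t'\in[t,t^*)$.
The $j$-th iterate of $t'\mapsto t'+\psi(t')$, started at $t$, is at most
$t+\psi(t)\{(1+\delta)^j-1\}/\delta$. Therefore
\begin{gather} \label{eq:potter}
  T_s(t+x\psi(t)) \leq 2(1+\delta x)^{-p} \, T_s(t) \; , \qquad x\geq0 \; .
\end{gather}
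Under Assumption~\ref{hypo:bounded} this bound is trivial, since the left hand
side vanishes for $x\geq1$.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
  Let $s=\sum\lambda_is_i$ be a convex combination, with $s$ and all $s_i$ in
  $A$. Suppose that $c=h(s)/\sum\lambda_ih(s_i)>1$. The union bound gives
  $T_s(t)\leq\sum T_{s_i}(ct)$. If $t^*<\infty$, the right hand side vanishes
  for $t$ close to $t^*$, which is absurd. If $t^*=\infty$,
  apply~(\ref{eq:potter}) with $x=(c-1)v$. It gives
  $T_s(t)=O(v^{-p}\sum T_{s_i}(t))$ for every $p$, which
  contradicts~(\ref{eq:tails}). Hence $c\leq1$. The infimum of
  $\sum\lambda_ih(s_i)$ over all representations of a point of $O$ is then the
  required extension.
\end{proof}

\subsection{Typical directions}

The assertions are local, so we may replace $O$ by a bounded open convex subset.
Set $D_s(z)=\infty$ unless both $s+z$ and $s-z$ lie in $O$. Fix
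$\epsilon\in(0,1/4]$. For $s\in O$ and $v\geq1$, define two norms on $\R^d$ by
\begin{gather*}
  [z]_{s,v} = \inf\{\lambda>0 : D_s(z/\lambda)<1/v\} \; , \qquad
  \|z\|_{s,v} = \max_{1\leq w\leq v} \, (v/w)^\epsilon \, [z]_{s,w} \; .
\end{gather*}
The first describes the directions whose extreme half-spaces interact with those
of $s$. The second is a modification whose unit ball is forced to shrink at a
polynomial rate. We drop the index $s$ when possible. Since $D_s$ is convex and
vanishes at zero, we have for $c\geq1$
\begin{gather} \label{eq:growth}
  [z]_v \leq [z]_{cv} \leq c[z]_v \; , \qquad
  c^\epsilon\|z\|_v \leq \|z\|_{cv} \leq c\|z\|_v \; .
\end{gather}
In particular both norms are continuous in $v$. It also follows that
\begin{gather} \label{eq:Dbound}
  vD_s(z)\leq\|z\|_v \ \text{ if } \|z\|_v<1 \; , \qquad
  vD_s(z)\leq R^{1/\epsilon} \ \text{ if } \|z\|_v<R \text{ and } 1\leq R\leq v^\epsilon \; .
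\end{gather}
Call a set $C$ \emph{thick} at $s$ if, for every $R$,
\begin{gather*}
  \lim_{v\to\infty} \ \sup_{\|z\|_{s,v}\leq R} \ \inf_{s'\in C} \|s'-s-z\|_{s,v} = 0 \; .
\end{gather*}

\begin{lem} \label{lem:thick}
  Every set $C\subset O$ is thick at almost all of its points.
\end{lem}

\begin{proof}
  Suppose that $[s'-s]_{s,v}\leq1/2$ and $[z]_{s,v}<1/2$. Let $\tilde h\geq0$ be
  $h$ minus a supporting affine function at $s$. Then
  $\tilde h(s'\pm z)\leq D_s(s'-s\pm z)<1/v$. Hence $D_{s'}(z)<2/v$ and
  $D_{s'}(z/2)<1/v$. This shows that $[\cdot]_{s',v}\leq4[\cdot]_{s,v}$. If
  $[s'-s]_{s,v}\leq1/8$, the roles of $s$ and $s'$ can then be exchanged.
  Applying this at all levels $w\leq v$, we find that $\|\cdot\|_{s,v}$ and
  $\|\cdot\|_{s',v}$ agree within a factor $4$ whenever $\|s'-s\|_{s,v}\leq1/8$.

  Define the windows $\mathcal W(s,j)=\{s':\|s'-s\|_{s,2^j}<1/8\}\subset O$.
  Their diameters tend to zero as $j\to\infty$. Suppose that $\mathcal W(s,j)$
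  meets $\mathcal W(s',j')$, with $j'\geq j$. Comparing norms through a common
  point gives $\|s'-s\|_{s,2^j}<17/8$.

  Let $V=O\setminus\bar C$ and $\theta>0$. Let $C_\theta$ be the set of $s\in C$
  such that $V$ fills a fraction larger than $\theta$ of $\mathcal W(s,j)$ for
  infinitely many $j$. Given a compact set $K\subset V$, attach to each
  $s\in C_\theta$ one such window disjoint from $K$. For $j=0,1,\dots$ in turn,
  select a maximal family of these windows of level $j$, disjoint from each
  other and from those already selected. The selected windows, dilated by $17$
  about their centers, cover $C_\theta$. So the outer measure of $C_\theta$ is
  at most $17^d\theta^{-1}\mathrm{Leb}(V\setminus K)$, and it is therefore zero.

  Thus, for almost every $s\in C$, the fraction of $\mathcal W(s,j)$ filled by
  $V$ tends to zero. Given $R$ and $\delta\in(0,1)$, put
  $c=\{8(R+2)\}^{1/\epsilon}$ and choose $j$ with $c\leq v/2^j<2c$.
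  By~(\ref{eq:growth}), if $\|z\|_v\leq R$, the open $\|\cdot\|_v$-ball of
  radius $\delta$ about $s+z$ lies in $\mathcal W(s,j)$ and fills a fraction at
  least $(4\delta/c)^d$ of it. For large $v$, it must meet~$C$.
\end{proof}

For fixed $s$, write $\tau=\tau_s$ and $\omega(s',t)=T_{s'}(t)/T_s(t)$.

\begin{lem} \label{lem:regular}
  For almost every $s\in A\cap O$, there is a set $G\subset A\cap O$ which
  contains $s$, is thick at $s$, and has the following property. If $s_n\to s$
  in $G$, $x_n\to x$, and $t_n,t_n'\to t^*$ with $v(t_n')/v(t_n)$ bounded away
  from zero and infinity, then
  \begin{gather} \label{eq:regular}
    \frac{T_{s_n}(t_n+x_n\psi(t_n))}{T_{s_n}(t_n)} \to \tau(x) \; , \qquad
    \frac{\omega(s_n,t_n')}{\omega(s_n,t_n)} \to 1 \; .
  \end{gather}
  Under~(\ref{eq:proportional}), one can require in addition that
  $\omega(s_n,t_n)\to1$.
\end{lem}

\begin{proof}
  For each integer $j\geq1$, partition $A\cap O$ into countably many cells with
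  two properties. On each cell, $\kappa$ oscillates by at most $1/j$. Beyond a
  threshold which depends only on the cell, (\ref{eq:P1}) and~(\ref{eq:P2}) hold
  with error at most $1/j$ for $|x|\leq j$ and $1/j\leq v(t')/v(t)\leq j$.
  Under~(\ref{eq:proportional}), we also ask that $\log c$ oscillates by at most
  $1/j$, and that $\log(T_s/T_{s_0})$ is within $1/j$ of $\log c(s)$ beyond the
  threshold. We may assume that each partition refines the previous one.

  By Lemma~\ref{lem:thick}, for almost every $s$, all the cells $C_j$ containing
  $s$ are thick at $s$. Choose $v_j\uparrow\infty$ so that, for $v\geq v_j$ and
  $\|z\|_v\leq j$, the $\|\cdot\|_v$-distance from $s+z$ to $C_j$ is less than
  $1/j$. By compactness, a finite subset $G_j$ of $C_j$ achieves this for all
  $v\in[v_j,v_{j+1}]$. The set $G=\{s\}\cup\bigcup_jG_j$ is thick at $s$. Since
  $G\setminus C_j$ is finite and does not contain $s$, a sequence tending to $s$
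  in $G$ eventually lies in each $C_j$. The conclusions follow.
\end{proof}

\subsection{Limits determined by half-spaces}

We write $(x,y)$ for the points of $\R\times\R^d$. Let $U$ be $\R^d$ or an open
ball centered at zero.

\begin{lem} \label{lem:CW}
  Let $\nu_n$ be finite measures on $\R\times\R^d$. Assume that each $u\in U$ is
  the limit of a sequence $u_n$ such that
  $\nu_n(x+u_n\cdot y>b)\to\Lambda(u,b)$ for all real $b$. Assume that
  $\Lambda(u,\cdot)$ is finite and continuous, and decays at least exponentially
  at $+\infty$. Then there is a unique measure $\nu$ such that
  \begin{gather} \label{eq:halfspaces}
    \nu(x+u\cdot y>b) = \Lambda(u,b) \; , \qquad u\in U \; , \ b\in\R \; ,
  \end{gather}
  and $\nu_n\to\nu$ weakly on each half-space $\{x>x_0\}$.
\end{lem}

\begin{proof}
  Given $u\in U$, choose $u^0,\dots,u^d\in U$ whose convex hull contains $u$ in
  its interior. There is $c>0$ such that, for large $n$ and $|u'-u|\leq c$,
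  \begin{gather*}
    \max_i \, (x+u_n^i\cdot y) \geq x+u'\cdot y+c|y| \; .
  \end{gather*}
  On the half-space $\{x+u'\cdot y>b\}$, the left hand side therefore exceeds
  $b$ and tends to infinity with $|x|+|y|$, uniformly in $n$ and $u'$. So the
  restrictions of $\nu_n$ to these half-spaces have bounded mass and are tight.
  It follows that $(\nu_n)$ is vaguely relatively compact, that every limit
  point satisfies~(\ref{eq:halfspaces}), and that vague convergence implies weak
  convergence on $\{x>x_0\}$.

  Let $\nu$ and $\nu'$ both satisfy~(\ref{eq:halfspaces}). Using a simplex
  around zero, we find $c>0$ such that $x+2c|y|$ has an exponentially small
  upper tail under $\nu+\nu'$. Hence $|x|+|y|$ has a finite exponential moment
  on each set $\{x+c|y|\geq b\}$. Let $\phi$ be a smooth function on $\R$ with
  compact support, and $j$ a multi-index. Let $f$ be the primitive of order
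  $|j|$ of $\phi$ which vanishes near $-\infty$. Then
  $\int f(x+u\cdot y)\,\rmd(\nu-\nu')=0$ for $|u|<c$. Differentiating at $u=0$,
  we get $\int y^j\phi(x)\,\rmd(\nu-\nu')=0$. A signed measure with a finite
  exponential moment is determined by its moments. Since $\phi$ is arbitrary,
  $\nu=\nu'$.
\end{proof}

\begin{lem} \label{lem:mgf}
  Let $\nu$ satisfy~(\ref{eq:halfspaces}) with $\Lambda(u,b)=\tau(b-Q(u))$ and
  $Q(0)=0$. Then $\rme^Q$ coincides on $U$ with the moment generating function
  of a probability measure. If $U=\R^d$ and $Q(u)=|u|^2/2$, then $\nu=\mu_d$,
  and under Assumption~\ref{hypo:bounded} necessarily $\alpha\geq d/2$.
\end{lem}

\begin{proof}
  Let $\tau(x)=\rme^{-x}$. For each real $c$, the measure
  $\rme^c\nu(\cdot+(c,0))$ also satisfies~(\ref{eq:halfspaces}). By uniqueness,
  $\nu$ is the product of $\rme^{-x}\,\rmd x$ and a probability measure $\Psi$.
  Then $\rme^{Q(u)}=\nu(x+u\cdot y>0)=\int\rme^{u\cdot y}\,\Psi(\rmd y)$, and
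  both claims follow.

  Let $\tau(x)=(1-x)_+^\alpha$. For $\lambda>0$, (\ref{eq:halfspaces}) gives
  \begin{gather} \label{eq:laplace}
    \int \rme^{\lambda(x-1+u\cdot y)} \, \rmd\nu =
    \Gamma(\alpha+1)\lambda^{-\alpha}\rme^{\lambda Q(u)} \; .
  \end{gather}
  So $\rme^Q$ is the moment generating function of $y$ under the probability
  measure proportional to $\rme^x\nu$. Under this measure $1-x$ has mean
  $\alpha$. If $Q(u)=|u|^2/2$ on $\R^d$, then $y$ is standard Gaussian. Moreover
  $x+u\cdot y\leq1+|u|^2/2$ for all $u$, almost surely, that is,
  $|y|^2/2\leq1-x$. Taking means gives $\alpha\geq d/2$. If $\Gamma_\alpha$ is
  an independent Gamma variable with shape $\alpha$, then
  $\sqrt{2\Gamma_\alpha B}\,\Theta$ is standard Gaussian. Hence $\mu_d$ also has
  the Laplace transform~(\ref{eq:laplace}), and $\nu=\mu_d$.
\end{proof}

In the next lemma, $s$ and $G$ are as in Lemma~\ref{lem:regular}, and $h$ is
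differentiable at $s$.

\begin{lem} \label{lem:blowup}
  Let $t_n\to t^*$, and let $P_n$ be $d\times d$ matrices tending to zero.
  Assume that $v(t_n)E(P_nu)\to Q(u)$ locally uniformly on $U$. Assume that each
  $u\in U$ is the limit of points $u_n$ such that $s_n=s+P_nu_n\in G$ and
  $\omega(s_n,t_n)\to1$. Then the measures
  \begin{gather*}
    \nu_n = \pr\big( (\xi_{t_n},P_n^\top\zeta_{t_n})\in\cdot \big) / T_s(t_n)
  \end{gather*}
  satisfy the assumptions of Lemma~\ref{lem:CW} with
  $\Lambda(u,b)=\tau(b-Q(u))$. Moreover, $Q$ is the cumulant generating function
  on $U$ of an infinitely divisible law.
\end{lem}

\begin{proof}
  The first claim follows from~(\ref{eq:identity}) and~(\ref{eq:regular}). Let
  $j$ be a positive integer, and choose $t_n'$ with $v(t_n')=v(t_n)/j$.
  By~(\ref{eq:regular}), the assumptions also hold for $t_n'$, with the same
  matrices $P_n$ and with $Q/j$ in place of $Q$. By Lemmas~\ref{lem:CW}
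  and~\ref{lem:mgf}, $\rme^{Q/j}$ is a moment generating function on $U$ for
  every $j$.
\end{proof}

The L\'evy--Khintchine formula extends to real exponents at which the moment
generating function is finite \citep[Theorem~25.17]{Sa99}. If $M$ is the
Gaussian covariance and $\Pi$ the L\'evy measure of the law in
Lemma~\ref{lem:blowup}, we thus have
\begin{gather} \label{eq:LK}
  Q(u)+Q(-u) = u^\top Mu + 2\int\{\cosh(u\cdot y)-1\}\,\Pi(\rmd y) \; , \qquad u\in U \; .
\end{gather}

\subsection{The main results}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  Fix $s\in A\cap O$ at which $h$ has a second order expansion, and at which
  Lemma~\ref{lem:regular} applies for each $\epsilon\in\{1/4,1/5,\dots\}$.
  Almost every $s$ qualifies. Fix one such $\epsilon$ and the corresponding set
  $G$. By~(\ref{eq:growth}), the balls $\{\|z\|_v\leq R\}$ shrink to zero,
  so~(\ref{eq:regular}) holds uniformly over the points $s+z\in G$ with
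  $\|z\|_v\leq R$. Put $\ell=1/h(s)$, so that $0\leq E\leq\ell D_s$.

  Let $\|\cdot\|_v^*$ be the dual norm of $\|\cdot\|_v$, and $N=13^d$. Given
  $R>0$, for large $v$ there are points $z_1,\dots,z_N$ such that
  \begin{gather} \label{eq:net}
    s+z_i\in G \; , \qquad \|z_i\|_v<2R \; , \qquad
    \max_i \, z_i\cdot y \geq R\|y\|_v^* \quad \text{for all } y \; .
  \end{gather}
  Indeed, take an $R/4$-net of the ball of radius $3R/2$, and use thickness to
  move each of its points into $G-s$ by less than $R/4$.

  \medskip\noindent\emph{Step 1: neighboring tails are not much larger.} Define
  \begin{gather*}
    W(t) = \sup\{\omega(s+z,t) : s+z\in G \,,\ \|z\|_{v(t)}\leq1\} \leq 1/T_s(t) \; .
  \end{gather*}
  Take $R=1/2$ in~(\ref{eq:net}). If $s+z\in G$ and $\|z\|_v\leq1/4$, then
  \begin{gather*}
    2(\xi_t+z\cdot\zeta_t) \leq \xi_t+\max_i \, (\xi_t+z_i\cdot\zeta_t) \; .
  \end{gather*}
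  Since $E\geq0$, we get for every $b>0$
  \begin{gather*}
    T_{s+z}(t) \leq \pr(\xi_t+z\cdot\zeta_t>0)
    \leq \pr(\xi_t>-b)+\sum_i\pr(\xi_t+z_i\cdot\zeta_t>b) \; .
  \end{gather*}
  By~(\ref{eq:Dbound}), $vE(z_i)\leq\ell$. Hence, by~(\ref{eq:identity})
  and~(\ref{eq:regular}), uniformly in $z$,
  \begin{gather*}
    \omega(s+z,t) \leq \tau(-b)+o(1)+N\{\tau(b-\ell)+o(1)\}W(t) \; .
  \end{gather*}
  Fix $b$ with $N\tau(b-\ell)<1/4$. For large $v$, the right hand side is at
  most $C+W(t)/4$, with a constant $C$. If $v(t')=4^{1/\epsilon}v(t)$, then
  $\|z\|_{v(t')}\leq1$ implies $\|z\|_{v(t)}\leq1/4$. The second part
  of~(\ref{eq:regular}) now yields a constant $v_0$ such that
  \begin{gather*}
    W(t') \leq 2C+W(t)/2 \qquad \text{whenever } v(t')=4^{1/\epsilon}v(t) \text{ and } v(t)\geq v_0 \; .
  \end{gather*}
  The set of $t$ with $v(t)\leq4^{1/\epsilon}v_0$ stays away from $t^*$, so $W$
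  is bounded on it. By induction, $W$ is bounded. Passing to a threshold $t'$
  with $v(t')=R^{-1/\epsilon}v(t)$ and using~(\ref{eq:regular}) again, we see
  that, for each $R\geq1$, $\omega(s+z,t)$ is eventually bounded on
  $\{s+z\in G,\ \|z\|_v\leq R\}$.

  \medskip\noindent\emph{Step 2: moment bounds.} For all $R,p>0$ and
  $x_0\in\R$, there is a constant $C$ such that, for $t$ close to $t^*$,
  \begin{gather} \label{eq:moments}
    \pr(\xi_t+R\|\zeta_t\|_v^*>b) \leq C(1+|b|)^{-p}\,T_s(t) \; , \qquad b\geq x_0 \; .
  \end{gather}
  Indeed, by~(\ref{eq:net}) the left hand side is at most
  $\sum_i\pr(\xi_t+z_i\cdot\zeta_t>b)$. Express each term
  by~(\ref{eq:identity}). The numbers $vE(z_i)$ are bounded by~(\ref{eq:Dbound}),
  and the ratios $\omega(s+z_i,t)$ by Step~1. For bounded $b$
  use~(\ref{eq:regular}), and for large $b$ use~(\ref{eq:potter}). The latter
  applies uniformly to the points of $G$ near $s$, by~(\ref{eq:regular}) and
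  because $\tau(1)<1/2$.

  By~(\ref{eq:moments}), all moments of $|\xi_t|+\|\zeta_t\|_v^*$ on the event
  $\{\xi_t>x_0\}$ are $O(T_s(t))$. If $z$ is flat, then $[z]_v=O(v^\epsilon)$,
  and so $\|z\|_v=O(v^\epsilon)$. Since
  $|z\cdot\zeta_t|\leq\|z\|_v\|\zeta_t\|_v^*$ and $\epsilon$ is arbitrarily
  small, this proves~(\ref{eq:flat}).

  \medskip\noindent\emph{Step 3: neighboring tails are equivalent.} Let
  $t_n\to t^*$, $s+z_n\in G$ and $\|z_n\|_{v(t_n)}\leq R$, where $R\geq1$. We
  claim that
  \begin{gather} \label{eq:ratio}
    \omega(s+z_n,t_n) \to 1 \; .
  \end{gather}
  Fix $\theta\in(0,1)$. By~(\ref{eq:regular}), the limit points of this sequence
  are unchanged if $t_n$ is replaced by a threshold $t$ with
  $v=v(t)=(\theta/R)^{1/\epsilon}v(t_n)$. Then $\|z_n\|_v\leq\theta$ and
  $vE(z_n)\leq\theta\ell$. The events $\{\xi_t+z_n\cdot\zeta_t>vE(z_n)\}$ and
  $\{\xi_t>0\}$ have probabilities $T_{s+z_n}(t)$ and $T_s(t)$. On their
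  symmetric difference, $|\xi_t|\leq\theta(\|\zeta_t\|_v^*+\ell)$. According as
  $\|\zeta_t\|_v^*\leq\theta^{-1/2}$ or not, this implies
  \begin{gather*}
    |\xi_t|\leq\theta^{1/2}+\theta\ell \qquad \text{or} \qquad
    \xi_t+2\|\zeta_t\|_v^*>\theta^{-1/2}-\ell \; .
  \end{gather*}
  By~(\ref{eq:P1}) and~(\ref{eq:moments}), $\limsup_n|\omega(s+z_n,t_n)-1|$ is
  bounded by a quantity which tends to zero with $\theta$. This
  proves~(\ref{eq:ratio}).

  \medskip\noindent\emph{Step 4: magnifications of $h$ are quadratic.} By John's
  ellipsoid theorem, there are matrices $P_v$ with
  $|u|\leq\|P_vu\|_v\leq\sqrt d\,|u|$. They tend to zero. The functions
  $Q_v(u)=vE(P_vu)$ are convex and non negative. By~(\ref{eq:Dbound}), any
  sequence $v_n\to\infty$ has a subsequence along which they converge locally
  uniformly on $\R^d$, and the limit satisfies
  $0\leq Q(u)\leq\ell(1+\sqrt d\,|u|)^{1/\epsilon}$. Thickness
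  and~(\ref{eq:ratio}) show that Lemma~\ref{lem:blowup} applies with $U=\R^d$,
  for any $t_n$ with $v(t_n)=v_n$.

  If $\Pi\ne0$, the right hand side of~(\ref{eq:LK}) grows at least
  exponentially along some line. So $\Pi=0$, and $Q$ is the cumulant function of
  a Gaussian law. This law is centered, because $Q\geq0=Q(0)$. Thus all limit
  points of $Q_v$ are non negative quadratic forms. Consequently, there are non
  negative quadratic forms $q_v\leq C\|\cdot\|_v^2$ such that, for every $R$,
  \begin{gather} \label{eq:quadratic}
    \sup_{\|z\|_v\leq R} \big| vE(z)-\tfrac12q_v(z) \big| \to 0 \; .
  \end{gather}

  \medskip\noindent\emph{Step 5: non degeneracy.} By~(\ref{eq:quadratic}),
  $vD_s(z)=h(s)q_v(z)+o(1)$ on the same balls. Insert this in the definition of
  $[z]_{cv}$, for $\|z\|_v=1$ and $\lambda$ bounded away from zero. We obtain,
  uniformly in $z$ and in $c\in[1,4]$,
  \begin{gather} \label{eq:gauge}
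    [z]_{cv} = \sqrt{c\,h(s)q_v(z)}+o(\|z\|_v) = \sqrt c\,[z]_v+o(\|z\|_v) \; .
  \end{gather}
  Choose $v_1$ so that the last error is at most $\|z\|_v/20$ for $v\geq v_1$.
  Suppose that
  \begin{gather} \label{eq:start}
    \|z\|_v<2[z]_v \qquad \text{for some } v\geq v_1 \; .
  \end{gather}
  Then $1.9[z]_v\leq[z]_{4v}\leq2.1[z]_v$, and
  \begin{gather*}
    \|z\|_{4v} \leq 4^\epsilon\max(\|z\|_v,[z]_{4v}) \leq 3[z]_v < 2[z]_{4v} \; .
  \end{gather*}
  So~(\ref{eq:start}) propagates from $v$ to $4v$. By induction and
  monotonicity, $\|z\|_w\leq3[z]_w$ for all $w\geq v$, and
  $w^{-1/4}[z]_w\to\infty$.

  If $v^{-\epsilon}[z]_v$ is unbounded, it attains its running maximum at some
  $v\geq v_1$. There $\|z\|_v=[z]_v$, so~(\ref{eq:start}) holds. Now let $z$ be
  non flat. Then $D_s(\delta z)\geq\delta^p$ for some $p>0$ and arbitrarily
  small $\delta$, so $[z]_v\geq v^{1/p}$ for arbitrarily large $v$. The
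  preceding argument, with some $\epsilon<1/p$, gives $v^{-1/4}[z]_v\to\infty$.
  As $[z]_v$ does not depend on $\epsilon$, it follows that every non flat
  vector satisfies~(\ref{eq:start}) for $\epsilon=1/4$. We keep this value of
  $\epsilon$ from now on.

  Condition~(\ref{eq:start}) is open in $z$, and the unit sphere of the row
  space of $L$ is compact. Hence, for all large $v$, $\|z\|_v\leq3[z]_v$ on the
  whole row space. By~(\ref{eq:gauge}), there is $C$ such that, for large $v$,
  \begin{gather} \label{eq:nondegenerate}
    C^{-1}\|L^\top u\|_v^2 \leq q_v(L^\top u) \leq C\|L^\top u\|_v^2 \; , \qquad u\in\R^r \; .
  \end{gather}

  \medskip\noindent\emph{Step 6: conclusion.} Define $S(v)$ by
  $u^\top S(v)u=q_v(L^\top u)/v$. By~(\ref{eq:nondegenerate}) it is positive
  definite for large $v$, and $\{vS(v)\}^{-1}\to0$. The first limit
  in~(\ref{eq:S}) follows from~(\ref{eq:quadratic})
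  and~(\ref{eq:nondegenerate}). Comparing~(\ref{eq:quadratic}) at $v$ and at
  $cv$ gives $q_{cv}(z)=cq_v(z)+o(\|z\|_v^2)$, locally uniformly in $c$, whence
  the second limit. For fixed $u\ne0$, the vector
  $z=L^\top u/\sqrt{q_v(L^\top u)}$ tends to zero and $2vE(z)\to1$. The Taylor
  expansion of $h$ also gives
  \begin{gather*}
    2vE(z) = \frac{u^\top L\Sigma L^\top u+o(1)}{u^\top S(v)u} \; .
  \end{gather*}
  Hence $S(v)\to L\Sigma L^\top$, and (i) is proved.

  Put $K_v=P_v^{-1}L^\top\{vS(v)\}^{-1/2}$. These matrices are bounded,
  by~(\ref{eq:nondegenerate}), and $\eta_t=K_v^\top P_v^\top\zeta_t$. From any
  sequence $t_n\to t^*$, extract a subsequence along which $K_v\to K$ and
  $Q_v\to Q$. By~(\ref{eq:S}), $Q(Ku)=|u|^2/2$. Let $\nu$ be the limit given by
  Lemmas~\ref{lem:blowup} and~\ref{lem:CW}. Its image under
  $(x,y)\mapsto(x,K^\top y)$ satisfies~(\ref{eq:halfspaces}) on $\R^r$, with
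  $\Lambda(u,b)=\tau(b-|u|^2/2)$. By Lemma~\ref{lem:mgf}, this image is $\mu_r$,
  and $\alpha\geq r/2$ under Assumption~\ref{hypo:bounded}. This
  proves~(\ref{eq:main}) for bounded $f$. Step~2 provides the uniform
  integrability needed for the general case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:sqrt}]
  For $x=h(s)t$, the vector in the statement is $(\xi_t,\zeta_t/\sqrt v)$. If
  $z$ is flat, then $\Sigma z=0$, and $z\cdot\zeta_t/\sqrt v\to0$ in conditional
  probability by~(\ref{eq:flat}). If not all vectors are flat, let the rows of
  $L$ be a basis of a complement of the flat subspace. Then
  $L\zeta_t/\sqrt v=S(v)^{1/2}\eta_t$ converges to $N(0,L\Sigma L^\top)$,
  jointly with $\xi_t$ and independently of its limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:bounded}]
  Place the origin in the interior of the convex body. Let $A$ be the set of $s$
  in the statement, and let $h(s)$ be the right endpoint of $X_s$ for every $s$.
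  Let $(x_s,y_s)$ be a boundary point at which $x+s\cdot y=h(s)$. Near it, the
  boundary is a graph over $y$, on which
  $x+s\cdot y\geq h(s)-C|y-y_s|^{1+\theta}$. Maximizing $x+(s\pm z)\cdot y$ over
  this graph gives $D_s(z)\geq c|z|^{1+1/\theta}$ for small $z$, with $c>0$. So
  Theorem~\ref{theo:main} applies with $L=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bivariate}]
  Suppose first that $h$ is affine near $s$. By~(\ref{eq:identity}), for small
  $|u|$,
  \begin{gather*}
    \frac{\pr(\xi_t+u\zeta_t>b)}{T_s(t)} \to
    \frac{c(s+u)}{c(s)} \, \tau\Big(\frac{h(s)\,b}{h(s+u)}\Big) \; .
  \end{gather*}
  Lemma~\ref{lem:CW} yields a limit $\nu$. Since $\nu(x>0,\ x+uy>0)\to1$ as
  $u\to0$, we obtain~(a). The remaining points form the support of the measure
  $\lambda=h''$. We must show that almost none of them has a non zero flat
  vector.

  Write $\lambda(s,r)$ for the mass of $(s-r,s+r)$. We claim that, for Lebesgue
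  almost every $s$ in the support,
  \begin{gather} \label{eq:doubling}
    \liminf_{r\to0} \lambda(s,4r)/\lambda(s,r) < \infty \; .
  \end{gather}
  Otherwise there are $r_0>0$ and a set $C$ of positive outer measure on which
  $\lambda(s,4r)>22\lambda(s,r)>0$ for all $r<r_0$. By Lebesgue's density
  theorem, there is $r_1\in(0,r_0)$ such that uncountably many $s\in C$ satisfy
  $\mathrm{dist}(y,C)<|y-s|/100$ whenever $0<|y-s|<r_1$. Take two of them,
  $s_1<s_2<s_1+r_1$, and let $e(y)=\min(y-s_1,s_2-y)$. Put
  \begin{gather*}
    M = \sup\{\lambda(s,e(s)/8) : s\in C\cap(s_1,s_2)\} \in (0,\infty) \; ,
  \end{gather*}
  and choose $s$ in this set with $\lambda(s,e(s)/8)>M/2$. For
  $y\in(s_1,s_2)$, there is $s'\in C$ within $e(y)/100$ of $y$, and the interval
  of radius $e(s')/8$ about $s'$ contains the interval of radius $e(y)/10$ about
  $y$. Hence $\lambda(y,e(s)/20)\leq M$ if $|y-s|\leq e(s)/2$. Eleven such
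  intervals cover the interval of radius $e(s)/2$ about $s$. So
  $\lambda(s,e(s)/2)\leq11M<22\lambda(s,e(s)/8)$, a contradiction. This
  proves~(\ref{eq:doubling}).

  Now let $s$ satisfy~(\ref{eq:doubling}) and all the conclusions of
  Lemma~\ref{lem:regular}, and let $h$ be differentiable at $s$. Since $d=1$,
  thickness of $G$ means that $\mathrm{dist}(s+z,G)=o(|z|)$. Put
  $\phi(\delta)=D_s(\delta)/D_s(\delta/2)$. The inequalities
  $\frac\delta2\lambda(s,\delta/2)\leq D_s(\delta)\leq\delta\lambda(s,\delta)$
  show that $\liminf_{\delta\to0}\phi(\delta)<K$ for some finite $K$. We choose
  $K$ so that it is not an integer power of $4$.

  Suppose that the vector $1$ is flat at $s$. Then $\phi$ is unbounded along
  every sequence $2^{-j}\delta$. So there are $\delta_n\to0$ with
  $\phi(\delta_n)<K\leq\phi(\delta_n/2)$. Take $P_n=\delta_n$, and $t_n$ with
  $v(t_n)=h(s)/D_s(\delta_n)$. The convex functions $v(t_n)E(\delta_nu)$ lie
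  between $0$ and $1$ on $U=(-1,1)$. Along a subsequence they converge locally
  uniformly to some $Q$, and Lemma~\ref{lem:blowup} applies. By~(\ref{eq:LK}),
  \begin{gather*}
    f(u) = \lim_n \frac{D_s(\delta_nu)}{D_s(\delta_n)} = Q(u)+Q(-u) = \sum_{j\geq1}c_ju^{2j} \; ,
    \qquad c_j\geq0 \; , \quad \sum_jc_j\leq1 \; .
  \end{gather*}
  The choice of $\delta_n$ gives $f(1/2)\geq1/K$ and $f(1/4)\leq f(1/2)/K$. By
  the Cauchy--Schwarz inequality,
  \begin{gather*}
    f(1/2)^2 \leq f(1/4)\sum_jc_j \leq f(1/2)/K \leq f(1/2)^2 \; .
  \end{gather*}
  Equality holds throughout. Thus $f(u)=u^{2j}$ for a single $j$, and $K=4^j$.
  This contradiction proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prediction}]
  Let $(\xi_i,\eta_i)$ be the observations normalized at the threshold
  $h(s)t=b_n$, with $L=I$. Since $n\pr(X_s>b_n)\sim k$, (\ref{eq:main}) shows
  that the mean of $k^{-1}\sum_if(\xi_i,\eta_i)\mathbf 1_{\{\xi_i>x_0\}}$ tends
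  to $\int_{\{x>x_0\}}f\,\rmd\mu_d$, and that its variance is $O(1/k)$. Taking
  $f=1$, we get $(\hat b-b_n)/\psi_s(b_n)\to_P0$. Moreover, for each $\delta>0$,
  with probability tending to one, the set of the $k$ retained indices lies
  between $\{i:\xi_i>\delta\}$ and $\{i:\xi_i>-\delta\}$. Letting $\delta\to0$,
  we obtain
  \begin{gather*}
    a(b_n)^{-1}(\bar Y-\rho b_n)\to_P0 \; , \qquad a(b_n)^{-1}\hat C\,a(b_n)^{-1}\to_PI \; .
  \end{gather*}
  By Theorem~\ref{theo:main}(i), $\psi_s(b_n)a(b_n)^{-1}\to0$, and the matrices
  $M_n=(x_n/b_n)^{1-\beta/2}a(x_n)^{-1}a(b_n)$ satisfy $M_n^\top M_n\to I$.
  Since $x_n/b_n$ is bounded, it follows that
  \begin{gather*}
    a(x_n)^{-1}(\hat\rho-\rho)x_n\to_P0 \; , \qquad
    (x_n/\hat b)^{2-\hat\beta}\,a(x_n)^{-1}\hat C\,a(x_n)^{-1}\to_PI \; .
  \end{gather*}
  So the ellipsoid $a(x_n)^{-1}\{\hat{\mathcal E}(x_n)-\rho x_n\}$ converges in
  probability to the ball $\{|y|^2\leq\chi^2_{d,p}\}$. We conclude
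  by~(\ref{eq:main}), applied at the threshold $x_n$.
\end{proof}

\end{document}
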